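# A SHORT PROOF OF WOLLMER'S THEOREM ON THE DANTZIG AND HIRSCH CONJECTURES

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A basic question of linear programming is how many pivots separate two feasible bases. Consider the system

$$(1)\qquad Y+BX=b,\qquad X\ge 0,\quad Y\ge 0,$$

where $B=[b_{ij}]$ is a nonsingular $m\times m$ matrix. A *basis* is a set of $m$ variables with independent columns. It is *feasible* if their values in its basic solution are nonnegative, and *nondegenerate* if none of these values is zero. A *feasible pivot* passes between two feasible bases that differ in one variable. Wollmer [6] studied the following form of Hirsch's question.

**Hirsch Conjecture:** If $X$ and $Y$ are both feasible bases of (1), then $m$ feasible pivots lead from $Y$ to $X$.

The conjecture is false. Klee and Walkup [4] refuted it with an unbounded polyhedron of dimension four, and Santos [5] with a bounded one of higher dimension. Before these results, Dantzig had proposed a stronger conjecture, stated in Section II. Wollmer's main theorem [6, Theorem 7] says that the $m$ pivots exist, provided that $X$ is nondegenerate and the Dantzig conjecture holds in every rank up to $m$. His proof uses a rescaling, a reduction of the rank, three successive perturbations and an induction. He then refutes the Dantzig conjecture with a numerical example of rank six.

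We show that the Dantzig conjecture already fails for a $3\times3$ integer matrix that can be checked by hand. The hypothesis of Wollmer's theorem therefore forces $m\le2$, where one ratio test gives the conclusion. This proof needs no rescaling, reduction, perturbation or induction, and it does not need $X$ to be nondegenerate. It also shows that the theorem is vacuous for $m\ge3$. Lemma 1 and Theorem 2 are the whole proof, and they establish both of Wollmer's results.

The remaining material is supplementary. We give a shortened form of Wollmer's induction, which derives his theorem without refuting its hypothesis. In Section IV we show that the Dantzig conjecture is true exactly in ranks one and two, and we give a counter-example of rank four with a bounded feasible set.

I know of no published proof of the theorem other than [6]. One could be assembled from known results, by using neighborly polytopes [2] to exclude $m\ge4$ and then quoting the Hirsch bound in dimension at most three (see [3]). The example of rank three makes both unnecessary.

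## II. The Dantzig Conjecture

Write $e=(1,\dots,1)^T$. Call a nonsingular $m\times m$ matrix $B$ *admissible* if $Be=e$ and every column containing a positive entry attains its maximum only once. For such a matrix consider

$$(2)\qquad Y+BX=e,\qquad X\ge0,\quad Y\ge0 .$$

The equations can also be written $X+B^{-1}Y=e$.

If column $j$ of $B$ has a positive maximum in row $k$, call $(x_j,y_k)$ a *pivot pair*. If column $j$ of $B^{-1}$ has a positive maximum in row $\ell$, call $(x_\ell,y_j)$ a pivot pair as well. These are the pairs exchanged by a feasible pivot from $Y$ or from $X$. As in [6], a column with no positive entry is allowed and contributes no pair. Ties for a positive maximum in $B^{-1}$ will not occur below.

**Dantzig Conjecture (rank $m$):** For every admissible $m\times m$ matrix, there is a pivot pair whose two variables do not vanish together in any feasible solution of (2).

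## III. Proving That the Conjecture Implies the Hirsch Conjecture

**Lemma 1:** The Dantzig conjecture is false in rank three.

*Proof:* Take

$$B=\begin{pmatrix}1&3&-3\\0&1&0\\0&2&-1\end{pmatrix}.$$

Then $Be=e$ and $B^2=I$. Columns 1 and 2 attain their maxima only in row 1, and column 3 has no positive entry. So $B$ is admissible. Since $B^{-1}=B$, the pivot pairs are $(x_1,y_1)$, $(x_2,y_1)$ and $(x_1,y_2)$. Each of them vanishes in one of the feasible solutions in Table 1. ∎

| Pair | $X$ | $Y=e-BX$ |
|---|---|---|
| $(x_1,y_1)$ | $(0,\tfrac13,0)$ | $(0,\tfrac23,\tfrac13)$ |
| $(x_2,y_1)$ | $(1,0,0)$ | $(0,1,1)$ |
| $(x_1,y_2)$ | $(0,1,1)$ | $(1,0,0)$ |

Table 1: Feasible solutions in which the three pivot pairs vanish.

**THEOREM 2** (Wollmer, when $X$ is nondegenerate)**:** Suppose that the Dantzig conjecture holds in every rank up to $m$. If $X$ and $Y$ are feasible bases of (1), then $m$ feasible pivots lead from $Y$ to $X$.

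*Proof:* By Lemma 1, $m\le2$. If $m=1$, the two bases differ in one variable and we are done.

Let $m=2$. Any feasible pivot from $Y$ produces a basis that differs from $X$ in one variable, so it suffices to find one such pivot. If $b=0$, pivot on any nonzero entry of $B$. Otherwise $b$ has a positive component. Since $b$ is a nonnegative combination of the columns of $B$, some column $j$ has a positive entry. Among the rows with $b_{kj}>0$, choose $k$ to minimize $b_k/b_{kj}$. Exchanging $y_k$ for $x_j$ is then a feasible pivot. ∎

When $X$ is nondegenerate, these are ordinary simplex pivots, with positive pivot elements. Indeed $b\neq0$ in that case, and the last pivot brings in a variable at a positive level.

The next argument is independent of Lemma 1. Its reduction of the rank is Wollmer's idea. The change is that one perturbation of the right-hand side, a standard device [1], is made before the induction and replaces his three.

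*Second proof, for $X$ nondegenerate:* The set of vectors $c$ with $c>0$ and $B^{-1}c>0$ is open, and contains $b+\epsilon e$ for all small $\epsilon>0$. Choose $c$ in this set, outside the span of every $m-1$ columns of $[I\ B]$, and so close to $b$ that every basis infeasible for $b$ is infeasible for $c$. Feasible pivots for $c$ are then feasible for $b$. So it is enough to treat systems in which every feasible basis is nondegenerate. We do so by induction on $m$, the case $m=1$ being clear.

Rescale the variables and equations by positive factors so that $b=B^{-1}b=e$. A tie for a positive column maximum of $B$ or $B^{-1}$ would give a degenerate feasible basis after one pivot. Hence the Dantzig conjecture applies and supplies a pair. Pivots are reversible, so after interchanging $X$ and $Y$ if necessary, we may assume that this pair $(x_j,y_k)$ is exchanged by a feasible pivot from $Y$. Make that pivot and set $y_k=0$. The equations become

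$$x_j=f(X'),\qquad Y'+B'X'=b',$$

where $X'$ omits $x_j$, $Y'$ omits $y_k$, $f$ is affine, $f(0)>0$ and $b'>0$.

Let $Q$ be the convex set of nonnegative solutions of $Y'+B'X'=b'$. A zero of $f$ on $Q$ would give a feasible solution with $x_j=y_k=0$, which is excluded. As $f$ is positive at the point $X'=0$, $Y'=b'$, it is positive throughout $Q$. Thus a set $S$ of the remaining variables is a feasible basis of the smaller system exactly when $S\cup\{x_j\}$ is one of the larger, and the values on $S$ agree. In particular, $X'$ and $Y'$ are feasible bases of the smaller system, and all its feasible bases are nondegenerate. Induction supplies the remaining $m-1$ pivots. ∎

Each step of the second proof preserves boundedness of the feasible set. For nondegenerate $X$, the theorem therefore remains true when both conjectures are restricted to bounded feasible sets.

## IV. Further Counter-Examples

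The example in Lemma 1 works because two different entering variables drive out the same basic variable.

**Lemma 3:** Let $B$ be admissible. Suppose that, in each of $B$ and $B^{-1}$, every row containing a positive column maximum contains at least two of them. Then $B$ is a counter-example to the Dantzig conjecture.

*Proof:* Let column $j$ of $B$ have a positive maximum in row $k$, and let $h\ne j$ be another such column for that row. Set $x_h=1/b_{kh}$, set the other components of $X$ to zero, and put $Y=e-BX$. This solution is feasible and has $x_j=y_k=0$. The same argument applied to $X+B^{-1}Y=e$ handles the other pivot pairs. ∎

This pattern is visible in the list of pairs for Wollmer's example, where every leaving variable occurs at least twice. He does not use it, and checks the pairs in twelve separate tables.

We construct examples of the form

$$(3)\qquad B=I-vw^T,\qquad w^Te=0,\quad w^Tv=2 .$$

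Every such matrix satisfies $Be=e$ and $B^2=I$, so only the columns of $B$ need to be inspected.

**THEOREM 4:** The Dantzig conjecture holds in rank $m$ if and only if $m\le2$. In rank four it fails even for a system with a bounded feasible set.

*Proof:* For $m=1$ the system is $y_1+x_1=1$, and the claim is clear.

For $m=2$ the rows of $B$ are $(a,1-a)$ and $(c,1-c)$ with $a\ne c$. Number them so that $\delta=a-c>0$. Both column maxima lie on the diagonal, and at least one is positive. So $(x_1,y_1)$ or $(x_2,y_2)$ is a pivot pair. Subtracting the equations gives

$$y_1+\delta x_1=y_2+\delta x_2 .$$

If either pair vanished in a feasible solution, all four variables would vanish, contradicting (2).

For $m\ge3$ use (3) with

$$v=\Bigl(3,0,\dots,0,\frac{2}{m-2}\Bigr)^T,\qquad w=(0,-1,\dots,-1,m-2)^T .$$

Let $u_j$ be the $j$th unit vector. The first column of $B$ is $u_1$, column $j$ is $u_j+v$ for $1<j<m$, and the last column is $-3(m-2)u_1-u_m$. Each of the first $m-1$ columns has a unique positive maximum in row 1, and the last has no positive entry. Lemma 3 applies.

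Finally, take $v=(2,-2,1,1)^T$ and $w=(-1,-1,1,1)^T$ in (3). This gives the system in Table 2, to which Lemma 3 again applies. The positive vector $\lambda=(1,2,1,1)^T$ satisfies $\lambda^Tv=0$, so $\lambda^TB=\lambda^T$. Every feasible solution therefore has $\lambda^T(X+Y)=5$, and the feasible set is bounded. ∎

| $y_1$ | $y_2$ | $y_3$ | $y_4$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | |
|---|---|---|---|---|---|---|---|---|
| 1 | | | | **3** | **2** | −2 | −2 | = 1 |
| | 1 | | | −2 | −1 | **2** | **2** | = 1 |
| | | 1 | | 1 | 1 | 0 | −1 | = 1 |
| | | | 1 | 1 | 1 | −1 | 0 | = 1 |

Table 2: A bounded counter-example of rank four, with the column maxima of $B$ in bold.

## References

[1] G. B. Dantzig, *Linear Programming and Extensions*, Princeton University Press, 1963.

[2] D. Gale, Neighborly and cyclic polytopes, in *Convexity*, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., 1963, 225–232.

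[3] V. Klee and P. Kleinschmidt, The $d$-step conjecture and its relatives, *Math. Oper. Res.* 12 (1987), 718–755.

[4] V. Klee and D. W. Walkup, The $d$-step conjecture for polyhedra of dimension $d<6$, *Acta Math.* 117 (1967), 53–78.

[5] F. Santos, A counterexample to the Hirsch conjecture, *Ann. of Math.* 176 (2012), 383–412.

[6] R. Wollmer, *A Feasibility Conjecture Related to the Hirsch Conjecture*, Report ORC 64-28, Operations Research Center, University of California, Berkeley, 1964.
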